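# Uniformly Correct Transfer of Constraints into Recursive Datalog: An Exact Criterion and a Decidability Dichotomy for Linear Integer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog systems evaluate **min** and **max** efficiently by discarding non-optimal atoms during recursion. Zaniolo et al. (2017) proved this correct when the constraint is pre-mappable (PreM) and the iteration converges. We replace PreM by a strictly weaker property, *terminal pre-mappability*. For safe positive programs, it is necessary and sufficient for converging evaluations to be correct from every finite set of initial facts. We then determine when it can be checked at compile time, for programs with linear integer arithmetic and symbolic group-by arguments, and for constraints that keep the maximal costs under a Presburger-definable partial order. The problem is decidable if the order has finite width, and it is coNEXPTIME-complete for min and max. It is undecidable for every other such constraint except the identity. For min and max, the property also ensures that seminaive evaluation converges exactly when all the requested optima exist, and that convergence on a given input is decidable.

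**Keywords:** Datalog, Aggregates, Pre-mappability, Presburger Arithmetic, Decidability.

## 1 Introduction

Many graph and optimization problems have a short Datalog specification in which recursive rules generate candidates and a final aggregate selects the best ones. There are often infinitely many candidates, so the specification is only executable if the selection is moved into the recursion. Finding conditions under which this preserves the answer has been a research topic for over three decades (Sudarshan and Ramakrishnan 1991; Furfaro et al. 2002).

Zaniolo et al. (2017) gave a particularly simple condition. A constraint $\gamma$ is *pre-mappable* (PreM) to an immediate consequence operator $T$ when $\gamma(T(I))=\gamma(T(\gamma(I)))$ for all $I$. Their main theorem says that if PreM holds and the iteration of $\gamma T$ converges, then its limit is $\gamma(T^{\uparrow\omega}(\emptyset))$. They also show that this limit is a minimal fixpoint of $\gamma T$. Vandenbroucke et al. (2016) found the same equation for tabled Prolog, and the FGH-rule of Wang et al. (2022) generalizes it. These conditions are only sufficient: when they fail, the compiler does not learn whether the optimization is wrong.

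This paper gives an exact condition and determines when it can be tested. We study *uniform* correctness, meaning correctness for every finite set of initial facts of the derived predicates. PreM already guarantees this, and without uniformity the question is undecidable even for min (Proposition 2). The results are the following.

1. For safe positive programs, converging evaluations are uniformly correct if and only if $\gamma$ is *terminally pre-mappable* (TPreM). The answer, whenever it exists, is then a least fixpoint in a natural order, with no assumption of convergence (Theorems 1 and 2).
2. Consider programs with linear integer arithmetic and symbolic group-by arguments, and a constraint other than the identity given by a Presburger-definable partial order. TPreM over all databases is decidable if and only if the order has finite width. It is coNEXPTIME-complete for min and max, and $\Pi^0_1$-complete for skylines (Theorems 3 and 4).
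3. For such programs with min or max, TPreM implies that seminaive evaluation converges whenever the answer exists, and convergence on a given input is decidable (Theorem 5).

The first result has a short proof, and most of the work goes into the second. Its positive half holds although the programs can simulate counter machines. Its negative half rests on a structural fact: a Presburger-definable order of infinite width contains arbitrarily long arithmetic progressions as antichains.

Section 2 fixes the language and presents correct transfers that PreM rejects. Section 3 proves the exact criterion. Sections 4 and 5 treat the two sides of the dichotomy, and Section 6 deals with seminaive evaluation. Sections 7 and 8 discuss related work and conclude.

## 2 Correct Transfers without Pre-Mappability

Suppose that two bus lines leave every 4 and every 10 minutes. A party $G$, whose members become ready at different times, wants the first common departure that all of them can catch.

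**Example 1 (First common departure).**

```
(r1) t(G,X) ← ready(G,X).
(r2) t(G,Y) ← t(G,X), X mod 4 ≠ 0, Y mod 4 = 0,  X < Y < X+4.
(r3) t(G,Y) ← t(G,X), X mod 4 = 0, Y mod 10 = 0, X ≤ Y < X+10.
```

The final constraint $\gamma$ takes the max of the second argument for each $G$.

Take one party with ready times 12 and 13. Time 12 leads directly to 20, whereas the better time 13 only leads to 16. So max is not PreM. After two steps the original program has maximum 20 and the optimized one has 16, so no argument that matches the two computations step by step can justify the transfer. Yet the optimized program produces 13, 16, 20, 20 and stops with the right value. We will see that it is right on every input.

**Example 2 (Shortest paths with a guarded shortcut).**

```
(r4) path(Y,D) ← arc(a,Y,D).
(r5) path(Y,E) ← path(X,D), arc(X,Y,W), E = D+W.
(r6) path(Z,E) ← path(X,D), D ≥ 100, arc(X,Y,V), arc(Y,Z,W), E = D+V+W.
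```

On finite interpretations, min is PreM to r4 and r5. Rule r6 follows logically from r5, but adding it destroys PreM, since a discarded atom may pass the guard that the surviving atom fails.

**Programs.** Arguments are uninterpreted symbols or integers. Base predicates may have arguments of both sorts. A derived predicate has symbolic arguments, followed either by nothing (a *plain* predicate) or by a *cost* in $\mathbb Z^d$. The predicate and the symbolic arguments of a derived atom form its *group*.

A rule has a derived head, positive *regular goals*, and *interpreted goals*. The latter are equalities and disequalities of symbols, and Boolean combinations of linear inequalities and congruences over the integers, with constants in binary. Every symbolic variable must occur in a regular goal. A ground instance of a rule is *valid* if its interpreted goals hold.

A database $D$ is a finite set of base atoms. For a set $I$ of derived atoms, $T_{P,D}(I)$ consists of the heads of the valid instances of rules of $P$ whose regular goals lie in $D\cup I$. All programs are assumed *safe*, meaning that $T_{P,D}(I)$ is finite whenever $I$ is.

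**Constraints.** A *constraint* is a map $\gamma$ on sets of derived atoms such that $\gamma(I)\subseteq I$ and

$$\gamma\Big(\bigcup_j S_j\Big)=\gamma\Big(\bigcup_j\gamma(S_j)\Big)\quad\text{for every family of finite sets } S_j. \tag{1}$$

Equation (1) is the pre-aggregation property that Zaniolo et al. (2017) also use in their proof. It makes $\gamma$ idempotent on finite sets.

**Definition 1 (Dominance constraints).** Let $A\subseteq\mathbb Z^d$ and let $\preceq$ be a partial order on $A$, both definable in Presburger arithmetic. The *dominance constraint* given by $(A,\preceq)$ keeps all plain atoms, removes the atoms with cost outside $A$, and then keeps the atoms of $\preceq$-maximal cost in each group. Its *width* is the supremum of the sizes of the antichains of $\preceq$.

Equation (1) holds here because each atom of a finite $S_j$ with cost in $A$ lies below an atom of $\gamma(S_j)$. Min, max, lexicographic extrema, and any of these applied after a comparison have width at most one. Infinite width arises for a bare comparison such as $C<143$, where $\preceq$ is equality. It also arises for *skylines*, where $\preceq$ is the componentwise order on $\mathbb N^d$ or $\mathbb Z^d$ with $d\ge2$.

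## 3 Fixpoints and Terminal Pre-Mappability

In this section $\gamma$ is any constraint and $T=T_{P,D}$. We use only three properties of $T$: it is monotone, it maps finite sets to finite sets, and each atom of $T(I)$ lies in $T(K)$ for some finite $K\subseteq I$. The results therefore also hold with other built-ins and with numeric group-by arguments.

A *state* is a finite set $J$ with $\gamma(J)=J$. The atoms *covered* by $J$ are those whose insertion would leave it unchanged:

$$\operatorname{cov}(J)=\{a:\gamma(J\cup\{a\})=J\}.$$

Under a dominance constraint, a plain atom is covered exactly when it belongs to $J$. An atom of cost $c$ is covered exactly when $c\notin A$ or $J$ has an atom of the same group with cost $c'\succeq c$. For states $J$ and $J'$, write $J\sqsubseteq J'$ when $J\subseteq\operatorname{cov}(J')$.

**Lemma 1.** *Let $J$ be a state. If $K\subseteq\operatorname{cov}(J)$ then $\gamma(J\cup K)=J$, and the converse holds for finite $K$. The relation $\sqsubseteq$ is a partial order on states.*

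*Proof.* For the first claim, apply (1) to the family consisting of $J$ and the sets $J\cup\{a\}$ with $a\in K$. Conversely, let $K$ be finite with $\gamma(J\cup K)=J$, and let $a\in K$. By (1),
$$\gamma(J\cup\{a\})=\gamma(\gamma(J\cup K)\cup\gamma(\{a\}))=\gamma(J\cup K)=J.$$
So $J\sqsubseteq J'$ means $\gamma(J\cup J')=J'$, which is a reflexive and antisymmetric relation. If $J\sqsubseteq J'\sqsubseteq J''$, then (1) gives $\gamma(J\cup J'')=\gamma(J\cup J'\cup J'')=\gamma(J'\cup J'')=J''$. ∎

For a finite set $S$ of derived atoms, the *initial facts*, put
$$T_S(I)=S\cup T(I),\qquad M_S=T_S^{\uparrow\omega}(\emptyset).$$
Thus $M_S$ is the least fixpoint of $T_S$. A state $J$ is *the answer for $S$* if
$$J\subseteq M_S\subseteq\operatorname{cov}(J).$$
By Lemma 1 this implies $J=\gamma(M_S)$, and the two conditions are equivalent when $M_S$ is finite. For infinite $M_S$, the definition also rejects a result that silently omits a group whose costs improve forever.

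There are two standard ways to evaluate with $\gamma$ inside the recursion. The *naive* iteration repeatedly applies $\gamma T_S$, starting from $\emptyset$. The *seminaive* iteration keeps an atom until it is superseded, so it applies
$$G_S(J)=\gamma(J\cup T_S(J)).$$
Call a state $J$ *terminal for $T_S$* if $T_S(J)\subseteq\operatorname{cov}(J)$. By Lemma 1, this is the same as $G_S(J)=J$.

**Definition 2 (The TPreM property).** The constraint $\gamma$ is *terminally pre-mappable* (TPreM) to $T$ when, for every state $J$,
$$T(J)\subseteq\operatorname{cov}(J)\quad\text{implies}\quad T(\operatorname{cov}(J))\subseteq\operatorname{cov}(J).$$
It is TPreM to a program $P$ when it is TPreM to $T_{P,D}$ for every database $D$.

PreM requires discarded atoms to be useless at every step. TPreM requires this only once the surviving atoms can make no further progress.

**Theorem 1.** *For a constraint $\gamma$ and the operator $T$ of a safe positive program on a fixed database, the following are equivalent.*

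- (a) *$\gamma$ is TPreM to $T$.*
- (b) *For every finite $S$, every state $J\subseteq M_S$ that is terminal for $T_S$ is the answer for $S$.*
- (c) *For every finite $S$, if $(\gamma T_S)^{\uparrow n}(\emptyset)=(\gamma T_S)^{\uparrow n+1}(\emptyset)$, then this set is the answer for $S$.*
- (d) *For every finite $S$, if $G_S^{\uparrow n}(\emptyset)=G_S^{\uparrow n+1}(\emptyset)$, then this set is the answer for $S$.*

*Proof.* Assume (a), and let $J$ be terminal for $T_S$. Then $J$ is terminal for $T$ and covers $S$, so $T_S(\operatorname{cov}(J))\subseteq\operatorname{cov}(J)$. Induction on the iterates of $T_S$ gives
$$M_S\subseteq\operatorname{cov}(J)\quad\text{for every state }J\text{ terminal for }T_S. \tag{2}$$
This proves (b).

Assume (b). By induction, all iterates in (c) and (d) are states contained in $M_S$. A fixpoint of $G_S$ among them is terminal. If $J=\gamma(T_S(J))$, then $J\subseteq T_S(J)$ and hence $G_S(J)=J$, so $J$ is terminal too. Thus (c) and (d) hold.

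Assume (c) or (d). Let $J$ be terminal for $T$, and let $h\in T(\operatorname{cov}(J))$. Choose a finite $K\subseteq\operatorname{cov}(J)$ with $h\in T(K)$, and put $S=J\cup K$. For both $I=\emptyset$ and $I=J$ we have $J\subseteq T_S(I)\subseteq\operatorname{cov}(J)$. By Lemma 1, both iterations run through $\emptyset,J,J,\ldots$, so $J$ is the answer for $S$. Since $h\in M_S$, we get $h\in\operatorname{cov}(J)$, which proves (a). ∎

The same hypothesis gives a declarative description of the answer that does not depend on convergence.

**Theorem 2.** *Let $\gamma$ be TPreM to $T$. If the answer for $S$ exists, it is the $\sqsubseteq$-least state fixed by $G_S$. If the naive iteration converges, its limit is the $\sqsubseteq$-least finite fixpoint of $\gamma T_S$, and no proper subset of it is a fixpoint.*

*Proof.* The answer $J^*$ is terminal because $T_S(J^*)\subseteq M_S\subseteq\operatorname{cov}(J^*)$. By (2), $J^*\sqsubseteq J$ for every terminal $J$. If the naive iteration converges, its limit is $J^*$ by Theorem 1. Every finite fixpoint of $\gamma T_S$ is a terminal state, so it lies above $J^*$. A fixpoint $J\subseteq J^*$ also satisfies $J\sqsubseteq J^*$, and therefore equals $J^*$. ∎

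**Proposition 1.** *If $\gamma(T(I))=\gamma(T(\gamma(I)))$ for all finite $I$, then $\gamma$ is TPreM to $T$.*

*Proof.* Let $J$ be terminal for $T$ and let $K\subseteq\operatorname{cov}(J)$ be finite. Since $\gamma(J\cup K)=J$, the hypothesis gives $\gamma(T(J\cup K))=\gamma(T(J))$. By (1),
$$\gamma(J\cup T(J\cup K))=\gamma(J\cup T(J))=J.$$
So $T(K)\subseteq\operatorname{cov}(J)$ by Lemma 1. Every atom of $T(\operatorname{cov}(J))$ lies in such a $T(K)$. ∎

Taking $S=\emptyset$, we recover both theorems of Zaniolo et al. (2017) for safe programs. The two examples show that the new hypothesis is strictly weaker.

In Example 1, every value $m$ in a terminal state is a multiple of 20, since otherwise r2 or r3 would improve it. From any $X\le m$, these rules move to the next multiple of 4 or of 10, which is still at most $m$. Rule r1 does not depend on the state. Hence max is TPreM.

In Example 2, a terminal state $J$ is also terminal for r4 and r5 alone. By Proposition 1, $\operatorname{cov}(J)$ is closed under these two rules, and therefore under their consequence r6. The same argument shows that adding logically implied rules always preserves TPreM.

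## 4 Deciding the Transfer of Extrema Constraints

Fix a dominance constraint $\gamma$. Let $\mathrm{Transfer}(\gamma)$ be the problem of deciding whether $\gamma$ is TPreM to a given safe program $P$ in the language of Section 2. By Theorem 1, this asks whether converging evaluations are correct for all databases and all initial facts. If each derived predicate has an exit rule that copies a base predicate used nowhere else, the initial facts can be stored in the database, and the question is simply correctness on all databases.

TPreM fails exactly when there is a *violation* $(D,J,\rho)$. Here $J$ is terminal for $T_{P,D}$, and $\rho$ is a valid rule instance whose base goals are in $D$, whose derived goals are covered by $J$, and whose head is not covered. A violation makes no reference to how $J$ was reached, which allows us to shrink it.

**Lemma 2.** *Let $(D,J,\rho)$ be a violation and let $\Omega$ be the set of symbols in $P$ and $\rho$. Let $D'$ be the set of base goals of $\rho$, and let $J'$ consist of the atoms of $J$ whose symbols all lie in $\Omega$. Then $(D',J',\rho)$ is a violation.*

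*Proof.* The constraint acts on each group separately. So $J'$ is a state, and $J$ and $J'$ cover the same atoms over $\Omega$. The conditions on $\rho$ are therefore preserved. Each atom of $T_{P,D'}(J')$ is over $\Omega$, because symbolic variables occur in regular goals. It also lies in $T_{P,D}(J)\subseteq\operatorname{cov}(J)$. Hence it is covered by $J'$, and $J'$ is terminal. ∎

We use three known results.

- Truth of existential Presburger sentences is in NP (Borosh and Treybig 1976).
- An existential Presburger formula can be converted in exponential time into an equivalent quantifier-free formula with congruences (Haase et al. 2024, Corollary 3.2). By negation, so can a universal formula.
- The following tiling problem is NEXPTIME-complete (see Fürer 1984). The input is a set $\Theta$ of tile types, horizontal and vertical compatibility relations, and a word $\theta_0\cdots\theta_{n-1}$ over $\Theta$. The question is whether the $2^n\times2^n$ square has a compatible tiling whose first row starts with that word.

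**Theorem 3.** *If the dominance constraint $\gamma$ has finite width, then $\mathrm{Transfer}(\gamma)$ is in coNEXPTIME. If moreover there are costs $lo\prec hi$, as for min and max, the problem is coNEXPTIME-complete.*

*Proof. Upper bound.* Let $w$ be the width. We search for a violation of the form given by Lemma 2.

Guess a rule $r$ and values for its symbolic variables that satisfy its symbolic equalities and disequalities. Symbols not occurring in $P$ are interchangeable, so polynomially many candidate symbols suffice. This fixes $\Omega$, and it fixes $\rho$ and $D$ up to the values of the integer variables of $r$, which we leave as unknowns.

There are exponentially many groups over $\Omega$. For each plain group, guess whether its atom is in $J$. For each cost group, guess the number $m\le w$ of its atoms in $J$ and introduce unknown costs $z_1,\dots,z_m$. An atom of this group with cost $c$ is covered exactly when
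$$c\notin A\ \lor\ c\preceq z_1\ \lor\cdots\lor\ c\preceq z_m,$$
where we use fixed quantifier-free definitions of $A$ and $\preceq$. The unknowns describe a violation exactly when the following conditions hold.

1. In each cost group, the $z_i$ are pairwise incomparable elements of $A$.
2. The instance $\rho$ is valid, its derived goals are covered, and its head is not.
3. Take any rule, any assignment of its symbolic variables in $\Omega$, and, for each regular goal, any atom of $D\cup J$ with the same predicate and symbols. For all values of the rule's integer variables, if each regular goal equals its chosen atom and the interpreted goals hold, then the head is covered.

Conditions 1 and 2 are quantifier-free and of at most exponential size. Condition 3 is a conjunction of exponentially many universal formulas, each of polynomial size. Eliminating the quantifiers from each conjunct separately takes exponential time in total. We obtain an existential sentence of exponential size, so the existence of a violation is in NEXPTIME.

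*Lower bound.* Given a tiling instance, represent coordinates by $n$-tuples $\bar X,\bar Y$ of two symbols $\mathtt 0,\mathtt 1$. The program has the facts $\mathtt{bit(0)}$ and $\mathtt{bit(1)}$. For $0\le i<n$ it has the rule
$$\mathtt{succ}(X_1,..,X_i,\mathtt 0,\mathtt 1,..,\mathtt 1,\ X_1,..,X_i,\mathtt 1,\mathtt 0,..,\mathtt 0)\leftarrow \mathtt{bit}(X_1),..,\mathtt{bit}(X_i),$$
so that $\mathtt{succ}$ is the successor relation on $n$-bit numbers. There is a cost predicate $g_\theta$ for each $\theta\in\Theta$ and a plain atom $\mathtt{fail}$, with these rules:

$$
\begin{array}{lll}
(t_1)& g_\theta(\bar X,\bar Y,lo)\leftarrow \mathtt{bit}(X_1),\dots,\mathtt{bit}(Y_n)&\text{for each }\theta\\
(t_2)& \mathtt{fail}\leftarrow g_\theta(\bar X,\bar Y,C),\ C\ne lo,\ C\ne hi&\text{for each }\theta\\
(t_3)& \mathtt{fail}\leftarrow \bigwedge_{\theta\in\Theta} g_\theta(\bar X,\bar Y,lo)&\\
(t_4)& \mathtt{fail}\leftarrow g_{\theta_i}(\mathrm{bin}(i),\mathrm{bin}(0),lo)&\text{for }0\le i<n\\
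(t_5)& \mathtt{fail}\leftarrow g_\theta(\bar X,\bar Y,hi),\ g_{\theta'}(\bar X',\bar Y,hi),\ \mathtt{succ}(\bar X,\bar X')&(\theta,\theta')\text{ horizontally incompatible}\\
(t_6)& \mathtt{fail}\leftarrow g_\theta(\bar X,\bar Y,hi),\ g_{\theta'}(\bar X,\bar Y',hi),\ \mathtt{succ}(\bar Y,\bar Y')&(\theta,\theta')\text{ vertically incompatible}\\
(t_7)& \mathtt{fail}\leftarrow g_\theta(\bar X,\bar Y,lo),\ g_\theta(\bar X,\bar Y,hi)&\text{for each }\theta.
\end{array}
$$

The program is safe and has polynomial size.

Suppose a tiling exists. Let $J$ contain the derivable $\mathtt{bit}$ and $\mathtt{succ}$ atoms. For each cell and each $\theta$, let it also contain the $g_\theta$ atom with cost $hi$ if the cell has type $\theta$, and with cost $lo$ otherwise. The heads of $t_1$ are covered, and none of $t_2,\dots,t_7$ fires on $J$. So $J$ is terminal. However, $t_7$ derives $\mathtt{fail}$ from $\operatorname{cov}(J)$, which gives a violation.

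Conversely, let $(D,J,\rho)$ be a violation. Rules whose head is not $\mathtt{fail}$ have only plain goals, so they derive the same atoms from $\operatorname{cov}(J)$ as from $J$. Hence the head of $\rho$ is $\mathtt{fail}$, and $\mathtt{fail}\notin J$. Since $J$ is terminal, it contains all derivable $\mathtt{bit}$ and $\mathtt{succ}$ atoms, and none of $t_2,\dots,t_7$ fires on it. By $t_1$, $t_2$ and $t_7$, each $g_\theta$ has exactly one cost at each cell, either $lo$ or $hi$. By $t_3$, we can choose at each cell a type with cost $hi$. By $t_4$, we can choose the prescribed types in the first row. By $t_5$ and $t_6$, the result is a tiling. ∎

When the procedure finds a violation, the proof of Theorem 1 turns it into a concrete input on which both iterations stop with a wrong result.

## 5 Comparison and Skyline Constraints

When the width is infinite, one group of a state can hold arbitrarily many atoms. We show that these atoms can always record a computation. For this we need antichains that rules with linear arithmetic can traverse.

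### 5.1 From Large Antichains to Arithmetic Progressions

**Lemma 3.** *A Presburger-definable partial order $\preceq$ on $A\subseteq\mathbb Z^d$ has infinite width if and only if there are $a,b,c\in\mathbb Z^d$ with $b\neq0$ such that, for every $n\ge1$,*
$$\{a+nc+kb:0\le k\le n\}$$
*is an antichain contained in $A$.*

Transitivity is essential. The graph on positive integers that joins $x$ and $y$ when $y>2x$ or $x>2y$ has infinite cliques, but no three-term progression is a clique.

*Proof.* The "if" direction is clear. For the other direction we may assume $A=\mathbb Z^d$. Indeed, ordering the complement of $A$ lexicographically and placing it below $A$ creates no new incomparable pairs.

By quantifier elimination, both $x\preceq y$ and $y\preceq x$ are Boolean combinations of congruences modulo some $m$ and of finitely many inequalities $g(x,y)\ge0$. Each $g$ is an integer affine form
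$$g(x,y)=u\cdot x+v\cdot y+e.$$
The quantities $u,v$, and $\alpha,\beta,\delta$ below, depend on $g$. For $x,y$ in a fixed residue class of $\mathbb Z^d$ modulo $m$, the signs ($-$, $0$ or $+$) of the numbers $g(x,y)$ determine whether $x\preceq y$ and whether $y\preceq x$.

*Step 1: choosing three points.* Let $n\ge1$. Apply the pigeonhole principle and Ramsey's theorem to a large enough antichain. This gives pairwise incomparable points $z_0,\dots,z_{3n+1}$ in one residue class such that, for each $g$, the sign of $g(z_i,z_i)$ is the same for all $i$, and the sign of each of
$$g(z_i,z_j),\qquad v\cdot(z_j-z_i),\qquad (u+v)\cdot(z_j-z_i)$$
is the same for all $i<j$.

Put $x_n=z_n$ and $y_n=z_{2n+1}$. Each of the integer sequences
$$\big(g(z_i,z_i)\big)_{0\le i\le3n+1}\qquad\text{and}\qquad\big(g(z_n,z_j)\big)_{n<j\le3n+1}$$
has constant sign and is either constant or strictly monotone. In the strictly monotone case, a term with at least $n$ terms on each side has absolute value at least $n$. Therefore:

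- (A) either $g(x_n,x_n)=g(y_n,y_n)$, or these two numbers have the same sign and absolute value at least $n$;
- (B) either $g(x_n,y_n)=g(x_n,x_n)$, or $|g(x_n,y_n)|\ge n$.

Restrict $n$ to an infinite set on which the residue class is fixed and, for each $g$, the same alternatives hold in (A) and (B). Restrict it further so that each of $g(x_n,x_n)$, $g(y_n,y_n)$ and $g(x_n,y_n)$ is constant or tends to $+\infty$ or $-\infty$.

Let $a=x_{n_0}$ for some $n_0$ in this set. Let $(x,y)=(x_n,y_n)$ for an $n$ in the set so large that every divergent sequence exceeds the corresponding $|g(a,a)|$ in absolute value. Define
$$\alpha=g(x,x)-g(a,a),\qquad \beta=g(y,y)-g(a,a),\qquad \delta=g(x,y)-g(a,a).$$
By (A), $\alpha$ and $\beta$ are both zero, or both nonzero with the same sign. If $g(x_n,y_n)$ diverges, then $\delta$ has the sign of $g(x,y)$. If it is constant, the first alternative of (B) holds throughout, so $g(x,y)=g(x_{n_0},y_{n_0})=g(a,a)$ and $\delta=0$.

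*Step 2: stretching the segment from $x$ to $y$.* For integers $L\ge1$ and $k$, let
$$p(L,k)=a+L(x-a)+k(y-x).$$
All these points lie in the chosen residue class. Since $g$ is affine,
$$g\big(p(L,0),p(L,L)\big)=g(x,y)+(L-1)\delta,$$
which has the sign of $g(x,y)$. Hence $p(L,0)$ and $p(L,L)$ are incomparable for every $L\ge1$.

*Step 3: short steps are incomparable.* Choose an integer $H\ge1$ larger than all the numbers $|g(a,a)|$ and $|v\cdot(y-x)|$. Call $(p(L,k),p(L,k+j))$ a *short step* if $0\le k\le L$, $j\ge H$ and $H(j+1)\le L$. We have
$$g\big(p(L,k),p(L,k+j)\big)=\big[(L-k)\alpha+k\beta\big]+j\,v\cdot(y-x)+g(a,a).$$
For a short step, the sign of this number is determined as follows.

- If $\alpha\ne0$, the bracket has absolute value at least $L$. The other two terms together have absolute value below $H(j+1)\le L$. The sign is that of $\alpha$.
- If $\alpha=0$ and $v\cdot(y-x)\ne0$, the sign is that of $v\cdot(y-x)$, because $j\ge H>|g(a,a)|$.
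- Otherwise the sign is that of $g(a,a)$.

So all short steps have the same signs. If one of them joined comparable points, all would, in the same direction. Take $L=H(H+1)$, $j=H$ and $k=0,H,\dots,L-H$. Transitivity would then make $p(L,0)$ and $p(L,L)$ comparable, contrary to Step 2. Hence every short step joins incomparable points.

Finally, for $n\ge1$ take $L=2H^2n$. Any two of the points $p(L,Hk)$ with $0\le k\le n$ form a short step, since $H(Hn+1)\le L$. The lemma follows with $b=H(y-x)$ and $c=2H^2(x-a)$. ∎

### 5.2 From Arithmetic Progressions to Undecidability

Halting of deterministic two-counter machines, started in a state $q_0$ with empty counters, is $\Sigma^0_1$-complete (Minsky 1967). If after $t$ steps the machine is in state $q$ with counters $i$ and $j$, we encode its configuration as $(q,2^i3^j5^t)$.

A move from $q$ to $q'$ is then a quantifier-free formula $\mathrm{step}_{q,q'}(K,K')$. For the first counter, an increment is $K'=10K$, a decrement is $2K'=5K$, and a successful zero test is "$K$ is odd and $K'=5K$". The second counter is treated similarly. Because of the factor $5^t$, the codes in the run are bounded exactly when the machine halts.

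**Theorem 4.** *If the dominance constraint $\gamma$ has infinite width and is not the identity, then $\mathrm{Transfer}(\gamma)$ is $\Pi^0_1$-complete.*

*Proof.* Whether a given triple $(D,J,\rho)$ is a violation is expressed by a Presburger sentence, as in Theorem 3. Violations can therefore be enumerated, and the problem is in $\Pi^0_1$.

For hardness, take $a,b,c$ from Lemma 3 and write $f(N,K)=a+Nc+Kb$. Let $s$ be a cost predicate. Since $\gamma$ is not the identity, there is a cost $lo\notin A$ or there are costs $lo\prec hi$. Put $J_0=\emptyset$ in the first case and $J_0=\{s(hi)\}$ in the second. Either way, $s(lo)$ is covered by $J_0$ but does not belong to it.

Given a machine, introduce a cost predicate $p_q$ for each of its states and a base predicate $\mathtt{size}$. The program has the following rules, with $u_2$ and $u_3$ repeated for each move:

$$
\begin{array}{ll}
(u_0)& s(lo).\\
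(u_1)& p_{q_0}(f(N,1))\leftarrow \mathtt{size}(N),\ N\ge1.\\
(u_2)& p_{q'}(f(N,K'))\leftarrow \mathtt{size}(N),\ p_q(C),\ 1\le K\le N,\ f(N,K)\preceq C,\ \mathrm{step}_{q,q'}(K,K'),\ K'\le N.\\
(u_3)& \mathtt{fail}\leftarrow \mathtt{size}(N),\ p_q(C),\ 1\le K\le N,\ f(N,K)\preceq C,\ \mathrm{step}_{q,q'}(K,K'),\ K'>N.\\
(u_4)& \mathtt{fail}\leftarrow \mathtt{size}(N),\ N\ge1,\ s(lo).
\end{array}
$$

It is safe, since $1\le K'\le N$ in every valid instance of $u_2$. We show that it has a violation exactly when the machine halts.

Suppose the machine halts, and let $N$ bound the codes in its run. Put $D=\{\mathtt{size}(N)\}$ and
$$J=J_0\cup\{p_q(f(N,k)):(q,k)\text{ occurs in the run}\}.$$
By Lemma 3, $J$ is a state, and $f(N,K)\preceq f(N,k)$ with $1\le K,k\le N$ forces $K=k$. So, on $J$, rules $u_1$ and $u_2$ derive only atoms of $J$, and $u_3$ does not fire. The head of $u_0$ is covered, and $u_4$ does not fire. Thus $J$ is terminal. But $u_4$ derives $\mathtt{fail}$ from $\operatorname{cov}(J)$, which is a violation.

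Conversely, let $(D,J,\rho)$ be a violation. If $p_q(C)$ is covered and $f(N,K)\preceq C$, then $C\in A$, so $J$ contains some $p_q(C')$ with $f(N,K)\preceq C\preceq C'$. Rules $u_0,\dots,u_3$ therefore derive the same atoms from $\operatorname{cov}(J)$ as from $J$. Hence $\rho$ is an instance of $u_4$. This gives an $N\ge1$ with $\mathtt{size}(N)\in D$, and it shows that $\mathtt{fail}\notin J$.

We claim that every $(q,k)$ in the run satisfies $k\le N$ and $p_q(f(N,k))\in\operatorname{cov}(J)$. For $(q_0,1)$ this follows from $u_1$. Suppose it holds for $(q,k)$, and let $(q',k')$ come next. Since $f(N,k)\in A$, the state $J$ contains some $p_q(C)$ with $f(N,k)\preceq C$. Rule $u_3$ cannot fire on $J$, so $k'\le N$. Then $u_2$ fires on $J$, and its head $p_{q'}(f(N,k'))$ is covered because $J$ is terminal. This proves the claim. The codes are bounded, so the machine halts. ∎

**Corollary 1 (The dichotomy).** *For a dominance constraint $\gamma$ other than the identity, $\mathrm{Transfer}(\gamma)$ is decidable if and only if $\gamma$ has finite width. Which case holds is decidable from the formulas defining $A$ and $\preceq$.*

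*Proof.* The first claim combines Theorems 3 and 4. For the second, search in parallel for a bound $w$ on the width and for vectors $a,b,c$ as in Lemma 3. Each candidate is tested by a Presburger sentence, and exactly one search succeeds. ∎

For skylines, it follows that no recursively enumerable collection of effective sufficient tests can recognize all uniformly correct transfers.

The same machine encoding shows why initial facts must be quantified over, even for min.

**Proposition 2.** *It is undecidable whether the naive iteration with min returns the answer for $S=\emptyset$. This holds even for programs without base predicates on which it converges after one step.*

*Proof.* Take the fact $p_{q_0}(1)$, the facts $p_q(0)$ for all $q$, and the rules
$$p_{q'}(K')\leftarrow p_q(K),\ K\ge1,\ \mathrm{step}_{q,q'}(K,K')\qquad\text{and}\qquad \mathtt{fail}\leftarrow p_{\mathrm{halt}}(K),\ K\ge1.$$
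The iteration stops at once with the atoms $p_q(0)$. They cover the least model exactly when it omits $\mathtt{fail}$, that is, when the machine does not halt. ∎

## 6 Seminaive Evaluation and Termination

Condition (b) of Theorem 1 does not mention an evaluation order. Any engine that applies rules to initial facts and previously derived atoms stays inside $M_S$, even if it works asynchronously or reads stale values. Under TPreM, it returns the answer whenever it stops in a terminal state.

For min and max we can also settle the remaining hypothesis, namely convergence.

**Theorem 5.** *Let $P$ be a program in the language of Section 2, and let $\gamma$ be min or max over a Presburger-definable set $A\subseteq\mathbb Z$. Suppose that $\gamma$ is TPreM to $T=T_{P,D}$. For each finite $S$, the following are equivalent.*

- (i) *The answer for $S$ exists.*
- (ii) *Some state is terminal for $T_S$.*
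- (iii) *The seminaive iteration converges, in which case it returns the answer.*

*These conditions are decidable from $P$, $D$ and $S$. For fixed $P$ and $\gamma$ they can be tested in NP.*

*Proof.* Theorem 2 gives (i)⇒(ii), and Theorem 1 gives (iii)⇒(i).

Let $J$ be terminal for $T_S$. By (2), all seminaive iterates are covered by $J$. They are states, so their costs lie in $A$. They therefore use only the finitely many groups that occur in $J$, with costs no better than those in $J$. A seminaive step never empties a group or worsens its cost. Each step that changes the state fills a new group or improves some cost by at least one. Only finitely many such steps are possible, which proves (ii)⇒(iii).

To decide (ii), restrict $J$ to the symbols of $P$, $D$ and $S$, as in Lemma 2. Guess which groups are occupied. Then test conditions 1 and 3 from the proof of Theorem 3, together with $S\subseteq\operatorname{cov}(J)$. For fixed $P$ there are polynomially many groups and conjuncts. Each conjunct of condition 3 comes from a formula of constant size by substituting data values, and its quantifiers can be eliminated before the substitution. The resulting existential sentence has polynomial size. ∎

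Only finitely many groups occur in $M_S$. So (i) says precisely that every group with a cost in $A$ has an optimal one.

## 7 Related Work

Sudarshan and Ramakrishnan (1991) and Furfaro et al. (2002) pushed extrema into recursion under monotonicity assumptions. The closest results to Theorem 1 are the sufficient conditions of Vandenbroucke et al. (2016) and Zaniolo et al. (2017). Zaniolo et al. (2018) added dependency-based templates for proving PreM. The FGH-rule of Wang et al. (2022) covers many rewritings outside our scope and can exploit loop invariants. It proves agreement at every iteration, which fails for the transfer in Example 1. Hanisch and Krötzsch (2026) compute pre-mappable filters automatically. We know of no earlier exact criterion with a decision procedure, nor of a classification of the constraints that admit one.

The sufficiency half of Theorem 1 is an instance of fixpoint induction (Park 1969). Quantifying over initial facts to regain decidability is the idea behind Sagiv's (1988) uniform equivalence. Equation (1) is a form of Plott's (1973) path independence, and $\operatorname{cov}$ is the associated closure operator (Koshevoy 1999).

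In abstract interpretation, PreM is analogous to completeness (Giacobazzi et al. 2000), and weaker local and fixpoint forms of completeness are known (Bonchi et al. 2018; Ranzato 2020). Those works study monotone over-approximations of the semantics. The evaluation considered here applies rules only to surviving atoms, so it under-approximates and need not be monotone.

Limit Datalog (Kaminski et al. 2017) changes the semantics so that all dominated atoms count as true. Fact entailment for its linear fragment is coNEXPTIME-complete. Theorems 3 and 5 borrow its Presburger encoding of interpretations by their optimal values, and its lower bound also uses tiling. Our problem keeps the ordinary semantics, under which entailment is undecidable, and ranges over all inputs. Cathcart Burn et al. (2021) extended the decidability of limit Datalog to the componentwise order on $\mathbb N^d$, for which, when $d\ge2$, Theorem 4 shows the transfer problem to be undecidable.

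The bound $N$ in the proof of Theorem 4 resembles the space budgets used for lossy counter machines (Mayr 2003). Bergsträßer et al. (2024) analyze infinite cliques in Presburger-definable graphs, also by passing to sequences on which linear forms are constant or divergent. Lemma 3 concerns unbounded finite antichains. These can exist when there is no infinite antichain, as in $\mathbb N^2$.

## 8 Conclusion

For safe positive programs, checking pre-mappability at terminal states is exactly what uniform correctness of converging evaluations requires. With linear integer arithmetic and symbolic group-by arguments, this condition is decidable for min, max and every other dominance constraint of finite width. It is undecidable for all remaining dominance constraints except the identity. For min and max, a compiler can therefore either certify the transfer for all inputs or produce an input, possibly with initial facts, on which it fails.

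The criterion rejects programs that are correct only because certain initial facts never arise, and Proposition 2 shows that no algorithm can decide correctness in that setting. Our decidability results also do not cover monotonic count and sum, for which Lemma 2 does not apply. Finding decidable fragments with those aggregates remains open.
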